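# Homotopic Policy Mirror Descent with Continuous Actions

Claude

*Autonomous unpublished manuscript*

### Implicit Bias, Universal Dynamics, and the Critical Role of Entropy

**Abstract.** On a finite Markov decision process (MDP), homotopic policy mirror descent (HPMD) converges to the optimal policy of maximal entropy. We ask what it selects when the actions form a continuum. For finitely many states, actions in $[0,1]^d$ and Lipschitz subanalytic data, we show that HPMD with the Kullback–Leibler divergence asymptotically runs at a fixed positive temperature on a hidden cost, the volume exponent of the near-optimal actions. Its limit, when one exists, is in general not the maximal-entropy optimal policy. Convergence is governed by one parameter $\Gamma$, formed from the discount factor, the action dimension and the schedule. The policy always converges if $\Gamma\le 1/2$. If $\Gamma$ exceeds an absolute constant, it circles forever on an MDP with polynomial data, although the values converge. As $\Gamma$ grows, it can follow any prescribed continuous dynamics to any accuracy. Finally, we characterize the divergences that restore uniform selection on optimal action sets of positive volume. They are exactly those whose generator satisfies $v'(2x)-v'(x)\to0$ as $x\to\infty$, which places Shannon entropy on the boundary of failure.

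## 1 Introduction

Let $\mathcal M=(\mathcal S,\mathcal A,\mathcal P,c,\gamma)$ be an MDP with a finite state space $\mathcal S$, action space $\mathcal A=[0,1]^d$, transition probabilities $\mathcal P(s'|s,a)$, cost $c(s,a)$ and discount factor $\gamma\in(0,1)$. A policy $\pi$ assigns a probability measure $\pi(\cdot|s)$ on $\mathcal A$ to each state. Its value functions are

$$V^\pi(s)=\mathbb E^\pi\Big[\sum_{t\ge0}\gamma^tc(s_t,a_t)\,\Big|\,s_0=s\Big],\qquad Q^\pi(s,a)=c(s,a)+\gamma\sum_{s'}\mathcal P(s'|s,a)V^\pi(s').$$

Write $V^*,Q^*$ for their minima over policies, $\delta(s,a)=Q^*(s,a)-V^*(s)$ for the gap, and $\mathcal A^*(s)=\{a:\delta(s,a)=0\}$ for the optimal actions. Any policy supported on these sets is optimal, so convergence of the values does not determine the policy.

Value convergence of policy mirror descent has been studied extensively, for finite actions [2, 3, 4] and for general ones [5, 6]. For the policy itself, Li, Lan and Zhao [1] added a vanishing regularizer to the update. They proved that the resulting method, HPMD, converges on finite MDPs to the uniform distribution on each $\mathcal A^*(s)$, for a broad class of divergences. Later work on finite MDPs identified the limit of the natural policy gradient flow [7], proved policy convergence without regularization for decomposable mirror maps [8], and gave a counterexample for non-decomposable ones [9].

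For continuous actions, the closest result we know is due to Jhaveri et al. [10]. They recover the uniform distribution on optimal actions from exact regularized solutions, using two temperatures. Their theorem assumes that the maximizing actions have reference mass bounded below at every state. This excludes, for example, any state with a unique optimal action.

We ask whether the implicit regularization of HPMD survives without such an assumption. The proof in [1] relies on a positive action gap, which makes the suboptimality of the iterates negligible against the regularization strength. With continuous actions these two quantities can have the same order, and then their ratio decides how ties are broken.

**Summary of Contributions.** Our results cover a class of *regular* schedules that contains both deterministic schedules of [1]. Each has an effective inverse temperature $\kappa\ge1$, and we put

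$$\Gamma=\frac{\gamma^2\kappa d}{1-\gamma}.\tag{1.1}$$

First, for the Kullback–Leibler (KL) divergence, we find the exact leading term of the optimality gap and a reduced recursion for the motion among optimal policies (Theorem 1). This gives an equation for every possible limit, and convergence when $\Gamma\le1/2$ (Theorem 2).

Second, we show that for large $\Gamma$ the iterates, started from the uniform policy, can simulate arbitrary continuous dynamics (Theorem 3). In particular, last-iterate convergence can fail once $\Gamma$ exceeds an absolute constant (Corollary 2). The convergence threshold is therefore determined up to a constant factor, uniformly in $\gamma$, $d$ and the schedule.

Third, we give a necessary and sufficient condition on a decomposable divergence for uniform selection on optimal sets of positive volume (Theorem 4). Tsallis entropy with index below one satisfies it, while Shannon entropy and the powers of $\ell_p$-norms do not. When it fails, no schedule can compensate.

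Finally, on optimal sets of volume zero, no divergence and no schedule guarantees the maximal-entropy limit (Proposition 3). A tempered copy of the KL iterate does converge to it at every state (Corollary 1).

**A Preview by Example.** Let $\mathcal M_1$ have actions in $[0,1]$ and states $\mathsf S,\mathsf X,\mathsf Z$. State $\mathsf Z$ is absorbing and has no cost. State $\mathsf X$ costs $a$ and leads to $\mathsf Z$. State $\mathsf S$ has no cost, and leads to $\mathsf X$ with probability $a$ and otherwise to $\mathsf Z$.

Every action at $\mathsf S$ is optimal. Yet Theorem 1 shows that, under the linearly convergent schedule of [1], the limiting density at $\mathsf S$ is proportional to $e^{-(1+\gamma+1/\gamma)a}$. The method avoids $\mathsf X$ because acting optimally there requires precision.

**Organization of the Paper.** Section 2 defines the method and proves two estimates valid for all divergences. Section 3 treats the KL divergence, Section 4 treats general divergences, and Section 5 concludes.

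### 1.1 Notation and Terminology

We write $\pi_0$ for Lebesgue measure on $\mathcal A$ and for the uniform policy, and $\langle g,p\rangle=\int g\,dp$. Convergence of policies is weak convergence at each state unless specified otherwise. For $u\in\mathbb R^{\mathcal S}$, let $\|u\|$ be the maximum norm, $\operatorname{osc}u=\max u-\min u$, and $\mathcal Pu(s,a)=\sum_{s'}\mathcal P(s'|s,a)u(s')$. A policy $\pi$ has transition matrix $\mathcal P_\pi$ and mean gap $\delta_\pi(s)=\langle\delta(s,\cdot),\pi(\cdot|s)\rangle$. The Bellman equations give

$$V^\pi-V^*=(I-\gamma\mathcal P_\pi)^{-1}\delta_\pi .\tag{1.2}$$

We repeatedly use the following *averaging principle*. If $y_{k+1}\le(1-a_k)y_k+a_kb_k$ with $a_k\in[0,1]$ and $\sum a_k=\infty$, then $\limsup y_k\le\limsup b_k$.

**Assumption 1.** The functions $c(s,\cdot)$ and $\mathcal P(s'|s,\cdot)$ are Lipschitz and have subanalytic graphs.

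This is assumed throughout. It includes functions analytic near $\mathcal A$ and Lipschitz semialgebraic functions, such as hinge costs. The gap $\delta(s,\cdot)$ inherits both properties. Subanalyticity is used only through the next result.

**Fact 1** ([11]; see also [12]). If $Y\subset\mathbb R\times\mathbb R^d$ is bounded and subanalytic, the volume of the fiber $Y_t$ is a polynomial in finitely many globally subanalytic functions of $t$ and logarithms of such functions. By Puiseux expansion, as $t\downarrow0$ it is therefore either eventually zero or asymptotic to $b\,t^\lambda|\log t|^\ell$, with $b>0$, $\lambda\ge0$ and an integer $\ell\ge0$.

Fix a state $s$ and a closed box $B\subset\mathcal A$. By Fact 1 and Karamata's Abelian theorem, as $\beta\to\infty$ the integral $\int_Be^{-\beta\delta(s,a)}da$ is either exponentially small or asymptotic to a multiple of $\beta^{-\lambda}(\log\beta)^\ell$. Consequently the Gibbs measure $G_\beta(da|s)\propto e^{-\beta\delta(s,a)}da$ converges on every box, and hence weakly.

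**Definition 1.** The *volume exponent* $\lambda(s)$ is the exponent $\lambda$ of $\pi_0\{\delta(s,\cdot)\le t\}$. The *maximal-entropy optimal policy* is $\pi_U^*=\lim_{\beta\to\infty}G_\beta$.

The Lipschitz property gives $0\le\lambda(s)\le d$. The measure $G_\beta$ maximizes entropy for its mean gap, and its limit is a classical object [13]. If $\mathcal A^*(s)$ has positive volume, then $\lambda(s)=0$ and $\pi_U^*(\cdot|s)$ is uniform on $\mathcal A^*(s)$, as in [1].

## 2 HPMD with Continuous Actions

Let $v:[0,\infty)\to\mathbb R$ be continuous, strictly convex, and differentiable on $(0,\infty)$. After subtracting an affine function, assume $v(0)=v(1)=0$. For a probability measure with Lebesgue decomposition $p=f\pi_0+p^\perp$, set

$$w(p)=\int v(f)\,d\pi_0+v'(\infty)\,p^\perp(\mathcal A),$$

with $\infty\cdot0=0$. The inequality $v(x)\ge v'(1)(x-1)$ shows that $w\ge0$.

Given $\eta_k>0$ and $\tau_k\ge0$, HPMD starts from $g_0=0$ and the uniform policy, and iterates

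$$g_{k+1}=\frac{g_k+\eta_kQ^{\pi_k}}{1+\eta_k\tau_k},\qquad \pi_{k+1}(\cdot|s)\in\operatorname*{Argmin}_p\big\{\langle g_{k+1}(s,\cdot),p\rangle+w(p)\big\}.\tag{2.1}$$

This is the update of [1, Section 4], with the choice of subgradients made there. For $v(x)=x\log x$, it minimizes $\eta_k[\langle Q^{\pi_k}(s,\cdot),p\rangle+\tau_k\mathrm{KL}(p\|\pi_0)]+\mathrm{KL}(p\|\pi_k(\cdot|s))$.

For $y<v'(\infty)$, let $\phi(y)$ maximize $xy-v(x)$ over $x\ge0$. The function $\phi$ is continuous, rises from $0$ to $\infty$, is strictly increasing where positive, and satisfies $\phi(v'(x))=x$ for $x>0$.

**Lemma 1.** For continuous $g$, the functional $\langle g,p\rangle+w(p)$ has a minimizer. There is $\nu\le\min g+v'(\infty)$ such that every minimizer has density $\phi(\nu-g)$ and a singular part carried by $\{\nu-g=v'(\infty)\}$.

*Proof.* For $\nu<\min g+v'(\infty)$, the mass $\int\phi(\nu-g)\,d\pi_0$ is continuous and nondecreasing in $\nu$, and tends to $0$ at $-\infty$. If it reaches $1$, choose that $\nu$. Otherwise $v'(\infty)<\infty$. In that case take $\nu=\min g+v'(\infty)$, and place the missing mass on $\operatorname{Argmin}g$, which must be a null set. Both claims follow by pointwise minimization in

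$$\langle g-\nu,p\rangle+w(p)=\int[(g-\nu)f+v(f)]\,d\pi_0+\int[g-\nu+v'(\infty)]\,dp^\perp.\qquad\square$$

Put $E_k=V^{\pi_k}-V^*\ge0$ and $\alpha_k=\eta_k\tau_k/(1+\eta_k\tau_k)$. Since $Q^{\pi_k}=V^*+\delta+\gamma\mathcal PE_k$, we may drop a term independent of the action and write

$$g_k=\beta_k\delta+\gamma\mathcal Pu_k,\qquad \beta_{k+1}=(1-\alpha_k)(\beta_k+\eta_k),\qquad u_{k+1}=(1-\alpha_k)(u_k+\eta_kE_k),\tag{2.2}$$

with $\beta_0=0$ and $u_0=0$. For $k\ge1$, the vector $u_k/\beta_k$ is a convex combination of $E_0,\dots,E_{k-1}$, in which $E_l$ has weight at most $\eta_l/\beta_k$. When $\tau_k>0$,

$$\beta_{k+1}=(1-\alpha_k)\beta_k+\alpha_k/\tau_k,\qquad u_{k+1}=(1-\alpha_k)u_k+\alpha_kE_k/\tau_k.\tag{2.3}$$

**Definition 2.** A schedule is *regular* if $\tau_k>0$, $\tau_k\to0$, and $\kappa_k=1/(\tau_k\beta_k)$ has a finite limit $\kappa$.

Regularity implies $\beta_k\to\infty$. Since $\beta_{k+1}/\beta_k=1+\alpha_k(\kappa_k-1)$, it also forces $\kappa\ge1$ and $\sum\alpha_k=\infty$. The table gives three examples, of which the first two are those of [1].

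| $\eta_k$ | $\tau_k$ | $\beta_k$ | $\kappa$ |
|---|---|---|---|
| $\gamma^{-2(k+1)}$ | $(\gamma^{-1}-1)/\eta_k$ | $\eta_k\sum_{j=1}^k\gamma^{3j}$ | $1+\gamma^{-1}+\gamma^{-2}$ |
| $k+k_0$ | $(k+k_0)^{-2}$ | $(k+k_0)^{-1}\sum_{l<k}(l+k_0)^2$ | $3$ |
| $1$ | $1/(k+1)$ | $k/2$ | $2$ |

### 2.1 Global Convergence of the Optimality Gap

The regularizer may be infinite at every optimal policy, so the potential used in [1] is unavailable. We track a regularized Bellman residual instead, in the spirit of [4].

**Proposition 1.** Under a regular schedule, $E_k\to0$ and $\|u_k\|=o(\beta_k)$.

*Proof.* Let $H_k(s)=w(\pi_k(\cdot|s))$, and let

$$M_k=\beta_k\delta_{\pi_k}+\gamma\mathcal P_{\pi_k}u_k+H_k$$

be the optimal value of the problem defining $\pi_k$. The functions $g_k(s,\cdot)/\beta_k$ are uniformly Lipschitz. Compare $\pi_k(\cdot|s)$ with the uniform distribution on a cube of side $r$, whose regularizer is $r^dv(r^{-d})$. Place the cube first at a minimizer of $g_k(s,\cdot)$ and then at an optimal action. Letting $k\to\infty$ and then $r\to0$ gives

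$$H_k=o(\beta_k),\qquad M_k\le\gamma\|u_k\|+o(\beta_k).\tag{2.4}$$

Set $R_k=M_k-u_k$. Use $\pi_k$ as a competitor in the problem defining $\pi_{k+1}$. By (2.3) and the identity $\delta_{\pi_k}+\gamma\mathcal P_{\pi_k}E_k=E_k$, we get $R_{k+1}\le(1-\alpha_k)R_k+\alpha_kH_k$. Equivalently,

$$\frac{R_{k+1}}{\beta_{k+1}}\le(1-\omega_k)\frac{R_k}{\beta_k}+\omega_k\tau_kH_k,\qquad\omega_k=\frac{\alpha_k}{\tau_k\beta_{k+1}}\ge\alpha_k\min\{1,\kappa_k\}.$$

Averaging gives $R_k\le o(\beta_k)$. Next, since $H_k\ge0$,

$$\beta_kE_k\le M_k+\gamma\mathcal P_{\pi_k}(\beta_kE_k-u_k).$$

Subtracting $u_k$ and applying $(I-\gamma\mathcal P_{\pi_k})^{-1}$ yields $\beta_kE_k-u_k\le o(\beta_k)$. Substituting this back and using (2.4), we obtain $\|E_k\|\le\gamma r_k+o(1)$, where $r_k=\|u_k\|/\beta_k$. By (2.3),

$$r_{k+1}\le(1-(1-\gamma)\omega_k)r_k+\omega_k\,o(1).$$

Thus $r_k\to0$, and then $E_k\to0$. $\square$

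### 2.2 A Local Bound on the Accumulated Error

Ties are broken by $u_k$ itself, so we need a much finer estimate. Let $f_k(\cdot|s)$ be the density of the absolutely continuous part of $\pi_k(\cdot|s)$. For $C\ge1$ define

$$\psi_C(x)=\frac{v(Cx)}C-v(x)=\int_0^x[v'(Cy)-v'(y)]\,dy,\qquad \Psi_k=\max_s\int_{\{\delta(s,\cdot)>0\}}\psi_C(f_k(a|s))\,da .$$

The function $\psi_C$ is the increase in the regularizer when mass is compressed by the factor $C$.

**Proposition 2.** Under a regular schedule, there are finite constants $C,C'$ such that $\limsup\|u_k\|\le C'\limsup\Psi_k$.

*Proof.* Put $\epsilon=(1-\gamma)/(4\kappa)$. We show that for some $C$, every state $s$ and all large $k$,

$$\beta_k\delta_{\pi_k}(s)\le\epsilon\|u_k\|+4\Psi_k.\tag{2.5}$$

Fix $s$ and suppress it from the notation. We may assume that $\Omega=\{\delta>0\}$ is nonempty.

*A transport that halves the gap.* Divide $\mathcal A$ into a grid of closed cubes so small that $\gamma\mathcal Pu$ oscillates by at most $\epsilon\|u\|/4$ on each, for every $u$. For a cube $B$ meeting both $\mathcal A^*$ and $\Omega$, let

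$$B_j=B\cap\{2^{-j-1}<\delta\le2^{-j}\}.$$

The volume of $B\cap\{0<\delta\le t\}$ is positive and tends to $0$, so its exponent $\lambda_B$ in Fact 1 is positive. Hence $\pi_0(B_j)/\pi_0(B_{j+2})\to4^{\lambda_B}$. Choose $J$ so that these ratios are defined and bounded for $j\ge J$, and so that every cube containing a point with $\delta\le2^{-J}$ meets $\mathcal A^*$.

Define a Markov kernel $a\mapsto a'$ on $\Omega$ as follows, assigning each boundary point to one of its cubes.

- If $a\in B_j$ with $j\ge J$, draw $a'$ uniformly from $B_{j+2}$.
- If $\delta(a)>2^{-J}$, draw $a'$ uniformly from $\{0<\delta\le2^{-J-1}\}$.

In both cases $\delta(a')\le\delta(a)/2$. The image of Lebesgue measure on $\Omega$ has a density $\rho$ bounded by a constant $C\ge1$, which we take common to all states.

*The competitor.* Leave $\pi_k$ unchanged on $\mathcal A^*$, and move its absolutely continuous part on $\Omega$ by this kernel. Move its singular part on $\Omega$ to finitely many optimal actions, staying in the same cube whenever $\delta\le2^{-J}$. The total singular mass is unchanged.

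The new density on $\Omega$ is $\rho\bar f$, where $\bar f(a')=\mathbb E[f_k(a)\mid a']$ for $a$ uniform on $\Omega$. Convexity, $v(0)=0$ and Jensen's inequality give

$$v(\rho\bar f)\le\frac\rho C\,v(C\bar f)\le\frac\rho C\,\mathbb E[v(Cf_k(a))\mid a'].$$

Integrating shows that $w$ increases by at most $\Psi_k$.

The mean gap falls by at least $\delta_{\pi_k}/2$. The mass that may change cubes is at most $2^J\delta_{\pi_k}$, and $0\le\gamma\mathcal Pu_k\le\|u_k\|$. Optimality of $\pi_k$ therefore implies

$$\tfrac12\beta_k\delta_{\pi_k}\le\tfrac14\epsilon\|u_k\|+2^J\|u_k\|\delta_{\pi_k}+\Psi_k.$$

By Proposition 1, $2^J\|u_k\|\le\beta_k/4$ for large $k$, which proves (2.5).

Finally, (1.2) and (2.5) give $\|E_k\|/\tau_k\le\frac12\|u_k\|+\frac{8\kappa}{1-\gamma}\Psi_k$ for large $k$. Insert this into (2.3) and average. $\square$

## 3 Last-iterate Behavior under the KL Divergence

In this section $v(x)=x\log x$ and the schedule is regular. Thus $\pi_k(da|s)\propto e^{-g_k(s,a)}da$.

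### 3.1 Reduced Dynamics and the Limiting Policy

For $u\in\mathbb R^{\mathcal S}$ and a policy $\pi$, define

$$\pi^u(da|s)\propto e^{-\gamma\mathcal Pu(s,a)}\,\pi_U^*(da|s),\qquad\Lambda^\pi=(I-\gamma\mathcal P_\pi)^{-1}\lambda.$$

Each $\pi^u$ is an optimal policy. The vector $\Lambda^\pi$ is the value of $\pi$ when a visit to $s$ costs $\lambda(s)$.

**Theorem 1 (Reduced Dynamics).** The sequence $\{u_k\}$ is bounded, $\pi_k-\pi^{u_k}\to0$ weakly, and

$$V^{\pi_k}-V^*=\kappa\tau_k\big(\Lambda^{\pi^{u_k}}+o(1)\big),\qquad u_{k+1}=(1-\alpha_k)u_k+\alpha_k\big(\kappa\Lambda^{\pi^{u_k}}+o(1)\big).\tag{3.1}$$

*Proof.* Here $\psi_C(x)=x\log C$, so $\Psi_k\le\log C$ and Proposition 2 gives boundedness. It suffices to prove the other claims along subsequences on which $u_k$ converges to some $u$.

Since $\pi_k\propto e^{-\gamma\mathcal Pu_k}G_{\beta_k}$, we have $\pi_k\to\pi^u$. Fix $s$ and let $Z(\beta)=\int e^{-\beta\delta}d\pi_0$. For every $\theta<1$,

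$$\langle e^{\theta\beta_k\delta},\pi_k\rangle=\frac{Z((1-\theta)\beta_k)}{Z(\beta_k)}\cdot\frac{\langle e^{-\gamma\mathcal Pu_k},G_{(1-\theta)\beta_k}\rangle}{\langle e^{-\gamma\mathcal Pu_k},G_{\beta_k}\rangle}\longrightarrow(1-\theta)^{-\lambda(s)}.$$

These functions of $\theta$ are convex and differentiable, so their derivatives at $0$ converge. That is, $\beta_k\delta_{\pi_k}(s)\to\lambda(s)$. By (1.2), $E_k/\tau_k=\kappa_k\beta_kE_k\to\kappa\Lambda^{\pi^u}$. Together with (2.3), this proves (3.1). $\square$

At any state with $\lambda(s)>0$, the optimality gap has order exactly $\tau_k$, so the local superlinear convergence found in [1] disappears. Without its error term, the recursion in (3.1) is itself HPMD, run at the constant temperature $1/\kappa$ with cost $\lambda$ and reference policy $\pi_U^*$.

**Theorem 2 (Limiting Policy).** If $\pi_k\to\pi$, then

$$\pi(da|s)\propto\exp\big(-\gamma\kappa\,\mathcal P\Lambda^\pi(s,a)\big)\,\pi_U^*(da|s),\qquad s\in\mathcal S.\tag{3.2}$$

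If $\gamma^2\kappa\operatorname{osc}\lambda<2(1-\gamma)^2$, then (3.2) has a unique solution and $\pi_k$ converges to it. This holds for every MDP when $\Gamma\le1/2$. It also holds when $\lambda$ is constant, and then the limit is $\pi_U^*$.

*Proof.* If $\pi_k\to\pi$, then $\Lambda^{\pi^{u_k}}\to\Lambda^\pi$. Averaging in (3.1) gives $u_k\to\kappa\Lambda^\pi$, which proves (3.2).

For the second claim, the resolvent identity gives

$$\Lambda^{\pi^u}-\Lambda^{\pi^{u'}}=\gamma(I-\gamma\mathcal P_{\pi^u})^{-1}(\mathcal P_{\pi^u}-\mathcal P_{\pi^{u'}})\Lambda^{\pi^{u'}}.$$

Along the segment from $u'$ to $u$, the derivative of the mean of $\mathcal P\Lambda^{\pi^{u'}}(s,\cdot)$ is its covariance with $\gamma\mathcal P(u'-u)(s,\cdot)$. Since $\operatorname{osc}\Lambda^{\pi^{u'}}\le\operatorname{osc}\lambda/(1-\gamma)$, this covariance has absolute value at most $\frac{\gamma\operatorname{osc}\lambda}{2(1-\gamma)}\|u-u'\|$. The map $u\mapsto\kappa\Lambda^{\pi^u}$ therefore has Lipschitz constant at most

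$$\frac{\gamma^2\kappa\operatorname{osc}\lambda}{2(1-\gamma)^2}<1.$$

It has a unique fixed point $u^*$, and $\pi^{u^*}$ is the unique solution of (3.2). Averaging applied to $\|u_k-u^*\|$ gives $u_k\to u^*$.

If $\Gamma\le1/2$, then $\kappa d\ge1$ forces $\gamma\le1/2$. Hence $\gamma^2\kappa\operatorname{osc}\lambda\le(1-\gamma)/2<2(1-\gamma)^2$. If $\lambda$ is constant, so is the exponent in (3.2). $\square$

On $\mathcal M_1$, every policy has $\Lambda^\pi(\mathsf X)=1$. Thus $u_k(\mathsf X)\to\kappa$, which gives the limit announced in the introduction.

The bias can be removed after the fact, by adapting the two-temperature idea of [10]. No coverage assumption or further policy evaluation is needed.

**Corollary 1.** If $\epsilon_k\to0$ and $\epsilon_k\beta_k\to\infty$, the policies with densities proportional to $f_k^{\epsilon_k}$ converge to $\pi_U^*$.

*Proof.* They are proportional to $e^{-\epsilon_k\gamma\mathcal Pu_k}G_{\epsilon_k\beta_k}$, and $\epsilon_ku_k\to0$. $\square$

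*Connections to Singular Learning Theory.* For analytic gaps, $\lambda(s)$ is the real log canonical threshold. The relation "mean loss $\approx\lambda/\beta$" for a fixed Gibbs measure is central to Watanabe's theory [14]. Equation (3.2) has the form of the Boltzmann fixed-point equation, which can have several solutions at a fixed temperature [15]. Theorem 1 links the two: the critic feeds $\lambda$ back into the update, so a fixed-temperature problem persists although $\tau_k\to0$.

### 3.2 Universality and the Failure of Convergence

We now show how rich the motion among optimal policies can be. Below, $|\cdot|$ is the Euclidean norm.

**Theorem 3 (Universality).** Let $F:\mathbb R^n\to\mathbb R^n$ be continuous, $\mathcal X\subset\mathbb R^n$ compact, and $\epsilon>0$. There are $\Gamma_0$ and $N_0$, depending only on $(F,\mathcal X,\epsilon)$, with the following property.

Take any $\gamma$, $d$ and regular schedule with $\Gamma\ge\Gamma_0$, and any $\bar x\in\mathbb R^n$. Then there are an MDP with $N_0$ states, linear costs and polynomial transitions, an index $K$, and states $\mathsf O_1,\dots,\mathsf O_n$ at which all actions are optimal, such that

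$$\pi_k(da|\mathsf O_i)\propto e^{x_k(i)\,a_1}da$$

for a sequence $x_k\in\mathbb R^n$ with $x_K=\bar x$. Whenever $k\ge K$ and $x_k\in\mathcal X$,

$$x_{k+1}=(1-\alpha_k)x_k+\alpha_k\big(F(x_k)+\zeta_k\big),\qquad|\zeta_k|\le\epsilon.\tag{3.3}$$

The proof turns states with tied actions into logistic neurons. Let $\operatorname{sig}(t)=1/(1+e^t)$, and let $m_D(y)$ be the mean of $1-a^D$ under the density proportional to $e^{ya^D}$ on $[0,1]$.

**Lemma 2.** With $D(z)=\lceil e^z/z\rceil$, we have $\sup_{t\in\mathbb R}|m_{D(z)}(z+t)-\operatorname{sig}(t)|\to0$ as $z\to\infty$.

*Proof.* Fix $t$, and put $y=z+t$ and $D=D(z)$. Then

$$\int_0^1e^{ya^D}da=1+\sum_{l\ge1}\frac{y^l}{l!\,(lD+1)},\qquad\int_0^1a^De^{ya^D}da=\sum_{l\ge0}\frac{y^l}{l!\,((l+1)D+1)}.$$

Both series are asymptotic to $e^y/(Dy)$, which tends to $e^t$. This gives pointwise convergence. The convergence is uniform because $m_D$ is decreasing with values in $[0,1]$, and $\operatorname{sig}$ decreases continuously from $1$ to $0$. $\square$

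*Proof of Theorem 3.* By Cybenko's theorem [16], linear combinations of the functions $\operatorname{sig}(\langle\theta,x\rangle+b)$ are dense in $C(\mathcal X)$. Choose $\xi_j,\theta_j\in\mathbb R^n$ and $b_j\in\mathbb R$, for $j\le N$, so that

$$\widehat F(x)=\sum_j\xi_j\operatorname{sig}(\langle\theta_j,x\rangle+b_j)$$

is within $\epsilon/2$ of $F$ on $\mathcal X$. Put $L=\kappa d/(1-\gamma)$, so that $\Gamma=\gamma^2L$.

*Step 1: the MDP.* There are $N_0=N+3n+2$ states:

- $\mathsf Z$ is absorbing and has no cost.
- $\mathsf X$ is absorbing and costs $a_1+\dots+a_d$.
- $\mathsf Y_i^\pm$, for $i\le n$, costs $\sigma_i^\pm a_1$ and leads to $\mathsf Z$. The scales $\sigma_i^\pm\ge1$ are chosen in Step 3.
- $\mathsf N_j$, for $j\le N$, and $\mathsf O_i$, for $i\le n$, have no cost.

With $\mathbf e_i$ the standard basis of $\mathbb R^n$, define the linear map

$$\mathbf x(u)=\frac2{\gamma L}\Big[\sum_j\xi_j\,u(\mathsf N_j)+\sum_i\mathbf e_i\big(u(\mathsf Y_i^+)-u(\mathsf Y_i^-)\big)\Big].$$

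For $\theta\in\{\theta_1,\dots,\theta_N,\mathbf e_1,\dots,\mathbf e_n\}$, define $q_\theta\in\mathbb R^{\mathcal S}$ by $\langle\theta,\mathbf x(u)\rangle=\gamma\langle q_\theta,u\rangle$. Then $\|q_\theta\|_1\le C_0/\Gamma$, where $C_0$ depends only on the network. Take $\Gamma_0\ge2C_0$, and split $q_\theta=q_\theta^+-q_\theta^-$ into positive and negative parts.

Let $z_j=\gamma L/2-b_j$, which is at least $\Gamma/2-b_j$ and hence positive for large $\Gamma_0$. Put $D_j=D(z_j)$. The transition probabilities to states other than $\mathsf Z$ are

$$\mathcal P(\cdot|\mathsf N_j,a)=(1-a_1^{D_j})\big(\tfrac12\mathbf 1_{\mathsf X}+q_{\theta_j}^+\big)+a_1^{D_j}q_{\theta_j}^-,\qquad\mathcal P(\cdot|\mathsf O_i,a)=(1-a_1)q_{\mathbf e_i}^++a_1q_{\mathbf e_i}^-.$$

The remaining probability goes to $\mathsf Z$.

We have $V^*=0$, $\delta=c$ and $u_k(\mathsf Z)=0$. Set $x_k=\mathbf x(u_k)$. By (2.2), the policy at $\mathsf O_i$ has the asserted form. Likewise, the mean of $1-a_1^{D_j}$ at $\mathsf N_j$ is

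$$m_{k,j}=m_{D_j}\big(\tfrac\gamma2u_k(\mathsf X)+\langle\theta_j,x_k\rangle\big).\tag{3.4}$$

*Step 2: the recursion.* Let $T_k=E_k/\tau_k$. By (2.3), $x_{k+1}=(1-\alpha_k)x_k+\alpha_k\mathbf x(T_k)$. The function $h(z)=1-z/(e^z-1)$ increases to $1$, and direct integration gives, for $k\ge1$,

$$T_k(\mathsf X)=\frac{\kappa_kd}{1-\gamma}h(\beta_k),\qquad T_k(\mathsf Y_i^\pm)=\kappa_kh(\beta_k\sigma_i^\pm).$$

Hence $T_k(\mathsf X)\to L$, $u_k(\mathsf X)\to L$ and $T_k(\mathsf Y_i^\pm)\to\kappa$, uniformly in the scales. The other states have no cost, so $\|T_k\|$ is attained at one of these states. In particular, $\|T_k\|\le\kappa_kL/\kappa$ for $k\ge1$.

For every $k\ge0$, the Bellman equation at $\mathsf N_j$ gives

$$\big|T_k(\mathsf N_j)-\tfrac\gamma2m_{k,j}T_k(\mathsf X)\big|\le\gamma C_0\|T_k\|/\Gamma.\tag{3.5}$$

With $\Xi=\sum_j|\xi_j|$, it follows that

$$\Big|\mathbf x(T_k)-\sum_j\xi_jm_{k,j}\Big|\le\frac{2C_0\Xi}\Gamma+o(1).$$

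The argument of $m_{D_j}$ in (3.4) equals $z_j+\langle\theta_j,x_k\rangle+b_j+o(1)$. Both $o(1)$ terms are uniform in the scales. By Lemma 2, we can first enlarge $\Gamma_0$, depending only on the network and $\epsilon$, and then choose $K\ge1$ independently of the scales, so that

$$|\mathbf x(T_k)-\widehat F(x_k)|\le\epsilon/2\qquad\text{for all }k\ge K.$$

This proves (3.3).

*Step 3: the initial condition.* For $y\in\mathbb R^n$, take $\sigma_i^\pm=1+\max\{\pm y_i,0\}$. Then $x_K$ depends continuously on $y$. It is a linear combination of $\mathbf x(T_0),\dots,\mathbf x(T_{K-1})$ with positive coefficients independent of $y$. By Step 2, all terms but the first are bounded uniformly in $y$. Since $E_0(\mathsf Y_i^\pm)=\sigma_i^\pm/2$, the first satisfies

$$\gamma L\tau_0\,\mathbf x(T_0)=y+2\sum_j\xi_jE_0(\mathsf N_j).$$

By (3.5), $0\le E_0(\mathsf N_j)\le C_0|y|/\Gamma+O(1)$, where $O(1)$ is independent of $y$. If $\Gamma_0\ge4C_0\Xi$, we can therefore write $x_K=\varrho\,(y+H(y))$, where $\varrho>0$, $H$ is continuous, and $|H(y)|\le|y|/2+O(1)$. The map $y\mapsto\bar x/\varrho-H(y)$ sends a large ball into itself. By Brouwer's theorem it has a fixed point, at which $x_K=\bar x$. $\square$

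**Corollary 2 (Failure of Last-iterate Convergence).** There is an absolute constant $\Gamma_0$ such that, for every $\gamma$, $d$ and regular schedule with $\Gamma\ge\Gamma_0$, some MDP with linear costs and polynomial transitions has $V^{\pi_k}\to V^*$ while $\{\pi_k\}$ does not converge.

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Apply Theorem 3 with

$$F(x)=\frac{3(1+\mathrm i)\,x}{\max\{|x|,1\}},\qquad\mathcal X=\{|x|\le6\},\qquad\epsilon=1,\qquad\bar x=1.$$

Suppose $k\ge K$ and $1\le|x_k|\le6$. By (3.3), the number $x_{k+1}|x_k|/x_k$ has real part at least $1$, imaginary part at least $2\alpha_k$, and modulus at most $6$. So the iterates stay in this annulus, and their argument increases at each step by an angle in $[\alpha_k/3,\pi/2)$.

Since $\sum\alpha_k=\infty$, they wind around the origin infinitely often and cannot converge. The mean of $a_1$ at $\mathsf O_i$ is continuous and strictly increasing in $x_k(i)$, so the policies do not converge either. The values converge by Proposition 1. $\square$

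For the linearly convergent schedule of [1], $\Gamma=(1+\gamma+\gamma^2)d/(1-\gamma)$. Convergence therefore fails in one fixed dimension for every discount factor, and with scalar actions when $\gamma$ is close to one. That schedule has $\alpha_k=1-\gamma$. Taking $F(x)=(G(x)-\gamma x)/(1-\gamma)$ then makes $x_k$ an $\epsilon$-pseudo-orbit of any continuous map $G$, for as long as it stays in $\mathcal X$.

Simulating dynamics by recurrent sigmoidal networks is an idea from [17], and replicator dynamics in matrix games are known to be universal in a similar sense [18]. Here the simulation occurs in a single-agent problem whose objective converges to its optimum.

## 4 HPMD with Decomposable Bregman Divergences

On finite MDPs, all the divergences treated in [1] select the same policy. With continuous actions, their behavior at large densities separates them.

**Theorem 4 (Characterization of Implicit Regularization).** For $v$ as in Section 2, the following are equivalent.

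1. $v'(2x)-v'(x)\to0$ as $x\to\infty$.
2. For every MDP and every regular schedule, $\pi_k(\cdot|s)$ converges in total variation to the uniform distribution on $\mathcal A^*(s)$, at each state where this set has positive volume.
3. On $\mathcal M_1$, some schedule with $\eta_k>0$ and $\tau_k\ge0$, regular or not, yields $\pi_k\to\pi_U^*$.

*Proof.* **1 implies 2.** Condition 1 and monotonicity of $v'$ give $v'(Cx)-v'(x)\to0$ for each $C\ge1$, so $\psi_C(x)=o(x)$. Also, $\psi_C$ is continuous and vanishes at $0$. Thus for each $\epsilon>0$ there is $C_\epsilon$ with

$$\psi_C(x)\le\epsilon(1+x)+C_\epsilon\min\{x,1\}.$$

For every $t>0$,

$$\int_{\{\delta>0\}}\min\{f_k,1\}\,d\pi_0\le\pi_0\{0<\delta\le t\}+\delta_{\pi_k}/t.\tag{4.1}$$

By Proposition 1, the left side tends to $0$. Hence $\Psi_k\to0$, and Proposition 2 gives $u_k\to0$.

Fix $s$ with $m=\pi_0(\mathcal A^*(s))>0$, and write $f_k=\phi(\nu_k-g_k)$ as in Lemma 1. We have $g_k\ge0$ everywhere and $g_k\le\|u_k\|$ on $\mathcal A^*(s)$. Since $f_k$ has integral at most $1$, for large $k$,

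$$\nu_k\le v'(1/m)+\|u_k\|\le v'(2/m).$$

Thus $\pi_k(\cdot|s)$ has no singular part and $f_k\le2/m$. By (4.1), its mass outside $\mathcal A^*(s)$ tends to $0$. As $\phi$ is uniformly continuous on $(-\infty,v'(2/m)]$, the oscillation of $f_k$ on $\mathcal A^*(s)$ also tends to $0$. Therefore $f_k\to1/m$ uniformly on that set.

**2 implies 3.** Take any regular schedule. Apply statement 2 at $\mathsf S$ and $\mathsf Z$, and Proposition 1 at $\mathsf X$.

**3 implies 1.** Suppose condition 1 fails, so that $v'(\infty)=\infty$. For $g(a)=\beta a$ on $[0,1]$, the minimizer in Lemma 1 has the nonincreasing density $f(a)=\phi(\nu-\beta a)$. Here $\nu$ is unique and continuous in $\beta$.

Let $\mu(\beta)$ be the mean of this density. It is continuous and positive, and is below $1/2$ for $\beta>0$. Adding the optimality inequalities for two values of $\beta$ shows that $\mu$ is nonincreasing. Comparison with uniform distributions near $0$ shows that $\mu(\beta)\to0$.

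When $\mu=\mu(\beta)<1/8$, Markov's inequality gives $f(0)\ge1/(4\mu)$, and monotonicity gives $f(8\mu)\le1/(8\mu)$. With $x=1/(8\mu)$, these say that $\nu\ge v'(2x)$ and $\nu-8\beta\mu\le v'(x)$. Hence

$$v'(2x)-v'(x)\le8\beta\mu(\beta).$$

Every large $x$ arises in this way. So there are $\epsilon>0$ and arbitrarily large $b$ with $b\mu(b)\ge\epsilon$.

Now suppose $\pi_k\to\pi_U^*$. Then $E_k(\mathsf X)=\mu(\beta_k)\to0$, so $\beta_k\to\infty$. For $b$ as above, let $k$ be the first index with $\beta_k\ge b$. Since $u_k(\mathsf X)/\beta_k$ is an average of earlier values $\mu(\beta_l)\ge\mu(b)$, we get $u_k(\mathsf X)\ge\epsilon$. The mean action at $\mathsf S$ is then

$$\mu(\gamma u_k(\mathsf X))\le\mu(\gamma\epsilon)<1/2.$$

This happens infinitely often, contradicting convergence to the uniform distribution. $\square$

Condition 1 holds for the negative Tsallis entropy $v(x)=x-x^q$ with $0<q<1$. It also holds for some superlinear generators, such as the one with $v'(x)=\log\log(e+x)$ up to a constant. For Shannon entropy the difference $v'(2x)-v'(x)$ equals $\log2$, and for $x^p$ with $p>1$ it diverges.

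The condition is incompatible with strong convexity in total variation. Indeed, uniform distributions on nested sets of volumes $1/(2x)$ and $1/x$ are at distance $1/2$, while their Bregman divergence is $\psi_2(x)/x\to0$.

It remains to show that the restriction to positive volume in Theorem 4 cannot be dropped. Let $\mathcal M_2$ be $\mathcal M_1$ with two changes. Both $\mathsf S$ and $\mathsf X$ cost $c(a)=\min\{a,1-a\}$, and $\mathsf S$ leads to $\mathsf X$ with probability $\chi(a)=\min\{1,\max\{0,3a-1\}\}$. Then $\pi_U^*(\cdot|\mathsf S)$ gives mass $1/2$ to each of $0$ and $1$.

**Proposition 3.** On $\mathcal M_2$, no generator $v$ and no schedule yields $\pi_k\to\pi_U^*$.

*Proof.* Suppose otherwise. As above, $E_k(\mathsf X)$ is a positive nonincreasing function of $\beta_k$, so $\beta_k\to\infty$. Restrict to the infinitely many $k$ at which $\beta=\beta_k$ is a running maximum, and put $t=\gamma u_k(\mathsf X)/\beta$. The convex combination described after (2.2) gives $t\ge\gamma E_k(\mathsf X)>0$ and $t\to0$.

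Let $p,p'$ be the policies at $\mathsf S,\mathsf X$. They are the minimizers in Lemma 1 for $\beta(c+t\chi)$ and $\beta c$, with multipliers $\nu,\nu'$. We claim that $\nu\le\nu'+\beta t$. Otherwise $\nu-\beta(c+t\chi)>\nu'-\beta c$ everywhere. Then $p'$ has no singular part and $p$ has strictly larger mass than $p'$, which is impossible.

The singular part of $p$ is at $0$, and $c$ is uniformly distributed on $[0,1/2]$ under $\pi_0$. The claim therefore gives, for $r>0$,

$$p\{c>r+t\}\le p'\{c>r\}\le\frac t{\gamma r}.$$

Take $r=4t/\gamma$ and $N=1+4/\gamma$. Since $p([0,1/2])\to1/2$, we obtain $p([0,Nt])\ge1/4-o(1)$. The density of $p$ is nonincreasing on $[0,1/3]$, so $p([0,t])\ge(1/4-o(1))/N$.

On the other hand, this density takes the same value at $1-b$ and at $b+t$ for $0\le b\le1/3-t$. Hence

$$p([0,t])=p([0,1/3])-p([2/3+t,1])\longrightarrow\tfrac12-\tfrac12=0,$$

a contradiction. $\square$

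## 5 Concluding Remarks

With continuous actions, HPMD still solves the MDP, but its choice among optimal policies changes. Under the KL divergence, the volume exponents of future states act as a hidden cost at a temperature that never vanishes. The resulting dynamics converge for small $\Gamma$ and become universal as $\Gamma$ grows. Generators with $v'(2x)-v'(x)\to0$ are exactly those that remove the effect on optimal sets of positive volume, and tempering the KL output removes it everywhere.

The results are asymptotic and assume exact policy evaluation. The convergence threshold is located only up to an absolute constant, and the polynomials in Theorem 3 have very high degree. The sharp threshold and the smallest degree that permits cycling remain open.
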